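\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Zz}{{\mathbb{Z}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Cc}{{\mathbb{C}}}
\newcommand{\Mn}{{\mathcal{N}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[A Lavrentiev gap on the two-torus]
{A Lavrentiev Gap in Stochastic Aubry-Mather Theory on the Two-Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a compact interval of positive diffusion rates, we construct a real
analytic Tonelli Hamiltonian on the two-dimensional torus for which, at each
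of these rates, the cost of bounded controls stays away from the minimum in
the stochastic Mather problem. The viscous cell problem is then solvable for
a whole interval of constants, none of its solutions is Lipschitz, and every
stochastic Mather measure has unbounded support. No upper bound is imposed on
the growth of the Hamiltonian. The dimension and the range of rates are
optimal: for a fixed Tonelli Hamiltonian there is no gap in dimension one, nor
for small or large diffusion. The example rests on a continuous subharmonic
function in the plane for which integration by parts against an integrable
divergence free field fails.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our aim is to find out how far stochastic Aubry-Mather theory can be carried
under the hypotheses of the deterministic theory. Let $L(x,v)$ be a Tonelli
Lagrangian on $\Tt^n\times\Rr^n$, that is, a smooth function which is
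superlinear in $v$ and has $D^2_{vv}L>0$. Let $H$ be its Hamiltonian. Given a
diffusion rate $\sigma>0$, write $\ep=\sigma^2/2$. The stochastic Mather
problem of Gomes \cite{G} asks for the least action $\int L\,d\mu$ of a
probability measure such that
\begin{equation}
\label{holo}
\int \left(\ep\Delta\phi+v\cdot D\phi\right)d\mu=0
\qquad\text{for all }\phi\in C^2(\Tt^n).
\end{equation}
This \emph{weak} problem relaxes the \emph{strong} one, in which the diffusion
$dx=v\,dt+\sigma\,dw$ is steered by a bounded control. The two are linked by
the cell problem
\begin{equation}
\label{cell}
-\ep\Delta u+H(Du,x)=c\qquad\text{on }\Tt^n.
\end{equation}
When $\sigma=0$ the constant $c$ is unique, the solutions are Lipschitz, and
the minimizing measures have compact support, for every Tonelli Lagrangian
(see \cite{Mather}, \cite{Mane}, \cite{Fathi}).

We show that all three statements can fail when $\sigma>0$, already for $n=2$.
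For any compact interval of positive rates there is a real analytic Tonelli
Hamiltonian on $\Tt^2$ for which the weak and strong problems have different
values at each of these rates. We also prove that, for every Tonelli
Hamiltonian on $\Tt^2$, the constants for which (\ref{cell}) is solvable fill
exactly the interval between the negatives of the two values. The example
cannot be improved in dimension or in the range of rates, since the values
agree if $n=1$, and in any dimension if $\sigma$ is small enough or large
enough. We have no upper bound on the growth of our Hamiltonian in $p$, and we
do not decide whether a planar example can have polynomial growth.

Section \ref{sec2} defines the two values, and section \ref{sec3} contains the
general results on (\ref{cell}). The example is built in four stages: a
periodic model (section \ref{sec4}), its insertion at a small scale (section
\ref{sec5}), an iteration that produces a subharmonic function (section
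\ref{sec6}), and the definition of the Hamiltonian (section \ref{sec7}). The
main result is theorem \ref{main}.

In \cite[sections 4 and 5]{G} the uniqueness of $c$, the regularity of $u$ and
the optimality of a bounded feedback are stated for smooth, coercive, strictly
convex Lagrangians. They are derived from a Lipschitz estimate quoted from
control theory. Such estimates are known under conditions that tie the
$x$-dependence of $H$ to its growth, see \cite{CLP}, \cite{AT}, \cite{LN}, and
recent work on stochastic Mather measures, such as \cite{TZ}, assumes a
condition of this kind. Our example shows that some extra condition is
necessary. The closest earlier work on the equation that we know is that of
Ley and Nguyen \cite{LN}. They bound the oscillation of solutions for
superlinear Hamiltonians of arbitrary growth, and they construct H\"older
solutions in situations where no comparison principle is available. We use
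their oscillation argument, and we show that comparison can indeed fail.

A gap between the infima over regular and singular competitors is called a
Lavrentiev gap. For deterministic curves it can occur if the Lagrangian
depends on time \cite{BM}, while autonomous Tonelli problems have regular
minimizers \cite{CV}. For multiple integrals, Zhikov \cite{Z} and Balci,
Diening and Surnachev \cite{BDS} obtain gaps from a function $u$ and a
divergence free \emph{separating} field for which integration by parts fails.
We borrow this idea. The new difficulty is that every subsolution of
(\ref{cell}) satisfies $\Delta u\geq -C$, a constraint which is absent from
those works. To meet it we use the Cauchy transform on a set with structure at
infinitely many scales. Its random walk behavior on such sets, and the
cancellations due to the symmetry of its kernel, are familiar from the theory
of analytic capacity; see \cite{Me} and \cite{Tolsa}.

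\section{The weak and strong problems}
\label{sec2}

Here we define the two values and compare them with sub- and supersolutions of
(\ref{cell}). Throughout, $L$ is a Tonelli Lagrangian and, with the signs of
\cite{G},
$$
H(p,x)=\sup_v\left(-p\cdot v-L(x,v)\right),\qquad
L(x,v)=\sup_p\left(-p\cdot v-H(p,x)\right).
$$
Equivalently, $H$ is smooth, superlinear in $p$, and $D^2_{pp}H>0$. Viscosity
sub- and supersolutions are always understood to be continuous.

Let $\Mn$ be the set of probability measures on $\Tt^n\times\Rr^n$ that
satisfy $\int|v|\,d\mu<\infty$ and (\ref{holo}). Let $\Mn_c$ consist of those
with compact support. Define
$$
H^\star=-\inf_{\mu\in\Mn}\int L\,d\mu,\qquad
H_\star=-\inf_{\mu\in\Mn_c}\int L\,d\mu,
$$
so that $H_\star\leq H^\star$. We quote two facts from
\cite[sections 2 and 3]{G}, neither of which uses the cell problem. The first
infimum is attained, and its minimizers are the \emph{stochastic Mather
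measures}. Moreover
\begin{equation}
\label{dual}
H^\star=\inf_{\phi\in C^2(\Tt^n)}\max_x\left(-\ep\Delta\phi+H(D\phi,x)\right).
\end{equation}

By Dynkin's formula, the limit points of the occupation measures of a bounded
control belong to $\Mn_c$. Hence every bounded control satisfies
\begin{equation}
\label{bdd}
\liminf_{T\to\infty}\frac1T E\int_0^T L(x,v)\,dt\geq -H_\star.
\end{equation}
In \cite{G} one also takes the weak closure of the set of these limit points.
We do not, because the action is only lower semicontinuous, and after closing
the set its infimum need not be the value of the control problem.

\begin{pro}
\label{compare}
Let $u\in C(\Tt^n)$ and $c\in\Rr$.
\begin{enumerate}
\item Suppose that for each fixed $v\in\Rr^n$
\begin{equation}
\label{lin}
-\ep\Delta u-v\cdot Du-L(x,v)\leq c
\end{equation}
in the sense of distributions. Then $H_\star\leq c$.
\item If $u$ is a viscosity solution of (\ref{cell}), then
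$H_\star\leq c\leq H^\star$.
\item If $u$ is a smooth subsolution, then $H^\star\leq c$. If $u$ is a smooth
supersolution, then $c\leq H_\star$.
\end{enumerate}
\end{pro}

\begin{proof}
(1) Mollify (\ref{lin}) in $x$. The resulting inequality holds at every
$(x,v)$, so we may integrate it against $\mu\in\Mn_c$. The terms with $u$
vanish by (\ref{holo}), and the mollified $L$ converges uniformly on
$\supp\mu$. Thus $-\int L\,d\mu\leq c$.

(2) The function $u$ satisfies (\ref{lin}) in the viscosity sense. For linear
elliptic inequalities with smooth coefficients this is equivalent to the sense
of distributions \cite{I}, so $H_\star\leq c$. If $\phi\in C^2$, then
$-\ep\Delta\phi+H(D\phi,x)\geq c$ at a minimum of $u-\phi$. Now use
(\ref{dual}).

(3) The first claim follows from (\ref{dual}). For the second, let
$v(x)=-D_pH(Du,x)$. An invariant probability measure of the diffusion with
this drift, lifted to the graph of $v$, gives $\mu\in\Mn_c$. On that graph
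$$
L=-v\cdot Du-H(Du,x)\leq -v\cdot Du-\ep\Delta u-c,
$$
and therefore $\int L\,d\mu\leq -c$.
\end{proof}

\section{The Cell Problem}
\label{sec3}

We now collect what remains true for all Tonelli Hamiltonians. The tool is a
family of truncations that passes from below $H$ to above $H$.

Let $C_0=\max_x|H(0,x)|$. For $k\geq1$ take a smooth function
$0\leq\chi_k(p)\leq 1$, equal to $1$ for $|p|\leq k$ and to $0$ for
$|p|\geq k+1$. Let $s_-$ and $s_+$ be the minimum and the maximum of $H$ on
$\{k\leq|p|\leq k+1\}\times\Tt^n$. For $s\in[s_-,s_+]$ put
$$
G(p,x)=\chi_k(p)H(p,x)+(1-\chi_k(p))s .
$$

\begin{lem}
\label{trunc}
For each $k\geq 1$ and $c\in[H_\star,H^\star]$ there are $s\in[s_-,s_+]$ and a
smooth solution of
\begin{equation}
\label{cellG}
-\ep\Delta u+G(Du,x)=c
\end{equation}
with $|Du|\leq k+1$. Furthermore $|c|\leq C_0$.
\end{lem}

\begin{proof}
Fix $s$ and $\lambda>0$. Since $G$ is smooth and bounded, Schauder's fixed
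point theorem gives a smooth solution of $\lambda u-\ep\Delta u+G(Du,x)=0$. The
maximum principle gives $|\lambda u|\leq C_0$. Differentiating the equation we
find that, at a maximum of $|Du|$,
\begin{equation}
\label{bern}
\lambda|Du|^2+\ep|D^2u|^2\leq -D_xG\cdot Du .
\end{equation}
The right side vanishes if $|Du|\geq k+1$. Hence $|Du|\leq k+1$. Subtract the
mean of $u$ and let $\lambda\to0$. Elliptic estimates yield a smooth solution
of (\ref{cellG}) with the same gradient bound and with a constant $c(s)$ such
that $|c(s)|\leq C_0$.

Comparing two such solutions at the extrema of their difference, we get
$|c(s)-c(s')|\leq|s-s'|$. For $|p|\leq k+1$ we have $G\leq H$ if $s=s_-$, and
$G\geq H$ if $s=s_+$. By proposition \ref{compare}(3), $c(s_-)\leq H_\star$ and
$c(s_+)\geq H^\star$. So $c(s)=c$ for some $s$.
\end{proof}

The next theorem is an application of Bernstein's method. It marks the limits
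of any counterexample.

\begin{teo}
\label{nogap}
Let $H$ be a Tonelli Hamiltonian on $\Tt^n$. There is a compact set
$K\subset(0,\infty)$, empty if $n=1$, such that for every positive
$\sigma\notin K$ the cell problem has a smooth solution and
$H_\star=H^\star$.
\end{teo}

\begin{proof}
Fix $k$ such that $H\geq C_0+1$ for $|p|\geq k$. The same bound holds for $G$.
Let $u$ be given by lemma \ref{trunc}. By proposition \ref{compare}(3) it
suffices to show that $|Du|<k$. Otherwise, at a maximum of $|Du|$ we have
$\ep\Delta u=G-c\geq1$. This is impossible if $n=1$, since $u''=0$ there. In
general, (\ref{bern}) with $\lambda=0$ gives
$$
1\leq n\ep^2|D^2u|^2\leq n\ep(k+1)\max_{|p|\leq k+1}|D_xH|,
$$
which is false for small $\ep$. Finally $|\Delta u|\leq C/\ep$ on $\Tt^n$, with
$C$ independent of $\ep$. Thus $|Du|\leq C'/\ep<k$ for large $\ep$.
\end{proof}

In dimension two the truncated solutions are compact for every $\sigma>0$.

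\begin{teo}
\label{interval}
Let $H$ be a Tonelli Hamiltonian on $\Tt^2$ and let $\sigma>0$. Then
(\ref{cell}) has a viscosity solution if and only if
$H_\star\leq c\leq H^\star$. For each such $c$ there is a viscosity solution
with $u\in W^{1,2}$ and $\Delta u\in L^1$ which satisfies (\ref{cell}) almost
everywhere.
\end{teo}

\begin{proof}
Necessity is proposition \ref{compare}(2). Fix $c\in[H_\star,H^\star]$, and let
$u=u_k$ be given by lemma \ref{trunc}, with $\min u=0$. The constants below do
not depend on $k$. Since $G\geq\min H$, and $G=H$ for $|p|\leq1$, there is
$C_1>0$ such that
\begin{equation}
\label{two}
\Delta u\geq -C_1\ \text{ everywhere},\qquad
|\Delta u|\leq C_1\ \text{ where }|Du|\leq 1.
\end{equation}

First we bound $u$, following \cite{LN}. Choose $R>1$ with
$$
H(Rq,x)-c>R\,(H(q,y)-c)\qquad\text{for all }x,y\text{ and }|q|=1,
$$
and let $k\geq R$. By periodicity $u(x)-Ru(y)-R|x-y|$ has a maximum on
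$\Rr^2\times\Rr^2$. If $x\neq y$ there, then $Du(x)=Rq$ and $Du(y)=q$ for a
unit vector $q$. Translating both points together gives
$\Delta u(x)\leq R\Delta u(y)$, against the choice of $R$. So $x=y$, and the
maximum is not positive. Taking for $y$ a zero of $u$ we get
$0\leq u\leq 2R$. Consequently
$$
\int|Du|^2=-\int u\Delta u\leq 2RC_1 .
$$

Next we prove equicontinuity. For discs with a common center $x_0$ and small
$r$,
$$
\int_r^{\sqrt r}\left(\osc_{\partial B_t}u\right)^2\frac{dt}{t}
\leq 2\pi\int|Du|^2 .
$$
Hence $\osc_{\partial B_t}u\leq C|\log r|^{-1/2}$ for some $t\in(r,\sqrt r)$.
If $2C_1t\leq1$, then by (\ref{two}) the function $u+C_1|x-x_0|^2$ has no
interior maximum in $B_t$, and $u-C_1|x-x_0|^2$ has no interior minimum. Thus
$$
\osc_{B_r}u\leq C|\log r|^{-1/2}+2C_1r.
$$
A subsequence of $u_k$ therefore converges uniformly, and the limit $u_\infty$
is a viscosity solution of (\ref{cell}). By (\ref{two}), $\Delta u_k$ is
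bounded in $L^1$. Integration by parts then shows that $Du_k$ is a Cauchy
sequence in $L^2$. Along a further subsequence $Du_k\to Du_\infty$ almost
everywhere, and so
$$
\ep\Delta u_k\to H(Du_\infty,x)-c\qquad\text{almost everywhere.}
$$

By Vitali's theorem it remains to prove that $\Delta u_k$ is equi-integrable.
Let $W$ be a smooth function on $\Rr^2$ with $W(p)=\log|p|$ for $|p|\geq1$ and
$\psi=\Delta W\geq0$. The cofactor matrix of $D^2u$ is $\Delta u\,I-D^2u$, and
it is divergence free. Therefore
\begin{equation}
\label{cof}
\dv\left[(\Delta u\,I-D^2u)\,DW(Du)\right]=\psi(Du)\det D^2u .
\end{equation}
The right side has integral zero. It is bounded above, by (\ref{two}) and
$4\det D^2u\leq(\Delta u)^2$. So it is bounded in $L^1$. Multiply (\ref{cof})
by $u$ and integrate by parts twice:
$$
\int\Delta u\,\left[Du\cdot DW(Du)+W(Du)\right]
=-\int u\,\psi(Du)\det D^2u\leq C.
$$
The bracket equals $1+\log|Du|$ where $|Du|\geq1$. With (\ref{two}) and the
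$L^2$ bound on $Du$ this gives $\int|\Delta u|\log(2+|Du|)\leq C$. Thus the
integral of $|\Delta u_k|$ over $\{|Du_k|>T\}$ is at most $C/\log(2+T)$. On the
complement, for $k\geq T$, the equation bounds $|\Delta u_k|$ by a constant
depending only on $T$. This proves equi-integrability.
\end{proof}

\section{A periodic model}
\label{sec4}

The next three sections construct a subharmonic function $w$ on
$\Rr^2=\Cc$. Informally, we start with a segment that carries some Riesz mass
and along which $w$ increases. We replace it by many short segments joined by
level arcs of $w$, and move the mass to the new segments. Then we repeat. We
want the total length of the segments to be summable over the generations,
while the total increase of $w$ along them stays positive. So $|Dw|$ must grow
on them. The mean of $\log|Dw|$ with respect to the Riesz mass turns out to be
almost unchanged by one step. But we need the mean with respect to $dw$, and
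this can be increased by placing slightly less mass, per unit of $dw$, where
the slope is larger. This section carries out one step in a periodic setting.

The parameters are $\eta>0$ and an angle $\tau$. Put
$$
\omega=1+i\tan\tau,\qquad A_1=ih,\qquad A_2=\tfrac12+2ih,\qquad
A_{j+2}=A_j+\omega ,
$$
where $h\geq3$. Consider horizontal segments $S_j=[A_j,A_j+\ell_j]$,
$j\in\Zz$, with $\ell_{j+2}=\ell_j\in[\frac14,\frac34]$. Given an
$\omega$-periodic measure $\hat\kappa$ on these segments, with density
$\hat m$, define
\begin{align*}
\hat w(z)&=\re z+\int_{S_1\cup S_2}
\log\left|\sin\frac{\pi(z-\zeta)}{\omega}\right|d\hat\kappa(\zeta),\\
\hat f(z)&=1+\int_{S_1\cup S_2}\frac\pi\omega
\cot\frac{\pi(z-\zeta)}{\omega}\,d\hat\kappa(\zeta).
\end{align*}
On the segments $\hat f$ is a principal value. We have
$d\hat w=\re(\hat f\,dz)$ and $\hat w(z+\omega)=\hat w(z)+1$. On the segments
set
$$
d\hat\nu=\re\hat f\,|dz|,\qquad \hat\eta=\frac{\hat m}{\re\hat f},\qquad
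\hat\tau=\arg\hat f .
$$
Finally, let $S^\circ$ be the set of points $A_j+\ell_jt$ with $j=1,2$ and
$\eta^5\leq t\leq1-\eta^5$.

\begin{pro}
\label{model}
There are absolute constants $h\geq 3$, $\eta_0\in(0,1)$ and $C$ with the
following property. If $0<\eta<\eta_0$ and $|\tau|\leq\sqrt\eta$, one can
choose $\ell_1,\ell_2$ and a Lipschitz density $\hat m\geq0$, vanishing near the
ends of the segments, with $\hat\kappa(S_1\cup S_2)=\eta$, so that:
\begin{enumerate}
\item $|\hat f-1|\leq C\eta|\log\eta|\leq\frac12$ everywhere.
\item The right end of $S_j$ is joined to $A_{j+1}$ by a smooth level arc
$\gamma_j$ of $\hat w$, of length at most $2h$, disjoint from
$\supp\hat\kappa$. The arcs and segments lie above the line $\Rr\omega$, at
distance at least $1$ from it. In particular $\hat\nu(S_1\cup S_2)=1$.
\item On $S^\circ$ we have $\eta/2\leq\hat\eta\leq2\eta$ and
$|\hat\tau|\leq\frac12\sqrt{\hat\eta}$. Moreover
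$\hat\nu(S^\circ)\geq1-C\eta^5$, and
\begin{equation}
\label{gain}
\int_{S^\circ}\left(\frac{\hat\eta}{\eta}\right)^{1/2}d\hat\nu
\leq1-\frac{\eta^2}{100},\qquad
\int_{S^\circ}\frac1{|\hat f|}\left(\frac{\eta}{\hat\eta}\right)^{4}d\hat\nu
\leq1 .
\end{equation}
\end{enumerate}
\end{pro}

\begin{proof}
Let $\alpha>0$ be a small absolute constant, fixed at the end. Choose $h\geq3$
with $e^{-2\pi h}\leq\alpha$, and then $\eta_0$ small in terms of $\alpha$ and
$h$. The constants in $O(\cdot)$ are absolute.

\emph{The density.} Let $X(t)=\log\tan(\pi t/2)$ on $(0,1)$. Then
\begin{equation}
\label{X}
X(1-t)=-X(t),\qquad \int_0^1X^2dt=\frac{\pi^2}{4}.
\end{equation}
Take a smooth cutoff $0\leq\chi\leq1$, symmetric about $\frac12$, equal to $1$
on $[\eta^6,1-\eta^6]$, supported in $[\eta^6/2,1-\eta^6/2]$, and with
$\chi'=O(\eta^{-6})$. Define
$$
b=\frac{\chi\,(1+\frac34\eta X)}{\int_0^1\chi},\qquad
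\hat m(A_j+\ell_jt)=\frac{\eta\,b(t)}{\ell_1+\ell_2}.
$$
Then $0\leq b\leq2$ and $\int_0^1 b=1$, so the mass of a period is $\eta$.

If $g$ is Lipschitz on $\Rr$ and supported in $[0,1]$, with $|g|\leq a$ and
$|g'|\leq a\eta^{-6}$, then
\begin{equation}
\label{cauchy}
\int\frac{g(s)}{z-s}\,ds=O(a|\log\eta|)\qquad\text{for all }z\in\Cc .
\end{equation}
To see this, subtract $g(\re z)$ from $g$ on $|s-\re z|<\eta^6$, and use
absolute values elsewhere. The cotangent kernel is bounded away from its
simple poles $\Zz\omega$, so (\ref{cauchy}) with $g=b$ proves (1), for any
$\ell_1,\ell_2\in[\frac14,\frac34]$.

\emph{The lengths.} For $j=1,2$ let
$\Phi_j(\ell_1,\ell_2)=\hat w(A_j+\ell_j)-\hat w(A_{j+1})$. These functions are
continuous, and $|\Phi_j-(\ell_j-\frac12)|\leq C_h\eta$. Brouwer's theorem,
applied to $\ell\mapsto\ell-\Phi(\ell)$ on $[\frac14,\frac34]^2$, gives lengths
with $\Phi_1=\Phi_2=0$. They satisfy $|\ell_j-\frac12|\leq C_h\eta$.

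By (1), the level sets of $\hat w$ are $1$-Lipschitz graphs over the imaginary
axis. This gives the arcs $\gamma_j$, their length, and their position. The
function $\hat w$ increases strictly on each $S_j$, and the intervals
$\hat w(S_j)$ are consecutive. Hence $\gamma_j$ meets the segments only at its
two ends, near which $\hat\kappa$ vanishes. So $\hat w$ is harmonic near
$\gamma_j$, and (2) follows.

\emph{The field on the segments.} We claim that on $S^\circ$
\begin{equation}
\label{expand}
\hat f(A_j+\ell_jt)=1+\eta\left(X(t)\pm\frac{i\pi}2\right)+O(\alpha\eta),
\end{equation}
with the plus sign for $j=1$ and the minus sign for $j=2$. Parametrize the
segments by $s\in[0,1]$. Then $(\ell_1+\ell_2)(\hat f-1)/\eta$ is the integral
of $b(s)$ against $1/(t-s)$ plus a smooth function of
$(t,s,\ell_1,\ell_2,\omega)$. Replacing $b$ by $\chi$ changes this integral by
$O(\eta\log^2\eta)$, by (\ref{cauchy}). Replacing $\chi$ by $1$ changes it by
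$O(\eta^6/\eta^5)$. Replacing $\ell_1,\ell_2$ by $\frac12$ and $\omega$ by $1$
also changes $(\hat f-1)/\eta$ by a quantity that tends to zero with $\eta$,
uniformly. After these replacements, the segment containing the point
contributes
$$
\int_0^{1/2}\pi\cot\pi\left(\frac t2-y\right)dy=X(t).
$$
The other segment contributes $\pm i\pi/2+O(e^{-2\pi h})$, because
$\cot\pi z=\pm i+O(e^{-2\pi h})$ when $\im z=\mp h$. This proves
(\ref{expand}).

Since $\hat\nu(S_1\cup S_2)=1$ and $X$ is odd about $\frac12$, formula
(\ref{expand}) implies $\ell_1+\ell_2=1+O(\alpha\eta)$. Write
$r=\hat\eta/\eta$. On $S^\circ$ we have $X=O(|\log\eta|)$, and we obtain
\begin{equation}
\label{first}
r=1-\tfrac14\eta X+O(\alpha\eta),\qquad
\log|\hat f|=\eta X+O(\alpha\eta).
\end{equation}
Together with (1), this gives the pointwise bounds in (3).

\emph{The averages.} Write $\langle g\rangle=\int_{S^\circ}g\,d\hat\nu$. Since
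$r\,d\hat\nu=d\hat\kappa/\eta$,
$$
\langle1\rangle=1-O(\eta^5),\qquad \langle r\rangle=1-O(\eta^5),\qquad
\langle X^2\rangle=\frac{\pi^2}4+O(\alpha).
$$
The cotangent is odd, so $\int_{S_1\cup S_2}(\hat f-1)\,d\hat\kappa=0$. Hence
$\langle r(\hat f-1)\rangle=O(\eta^5)$. By (\ref{expand}) and Taylor's formula,
$$
\log|\hat f|=\re(\hat f-1)-\frac{\eta^2}{2}\left(X^2-\frac{\pi^2}4\right)
+O\left(\alpha\eta^2(1+|X|)\right).
$$
By (\ref{X}) the second order term also cancels on average, and so
$$
\langle r\log|\hat f|\rangle=O(\alpha\eta^2).
$$
Combining this with (\ref{first}),
$$
\langle\log|\hat f|\rangle=\langle(1-r)\log|\hat f|\rangle+O(\alpha\eta^2)
=\eta^2\left(\frac{\pi^2}{16}+O(\alpha)\right).
$$
Also $\langle r-1\rangle=O(\eta^5)$ and
$\langle(r-1)^2\rangle=\eta^2(\pi^2/64+O(\alpha))$. Therefore
$$
\langle\log r\rangle=-\eta^2\left(\frac{\pi^2}{128}+O(\alpha)\right),\qquad
\langle\sqrt r\rangle=1-\eta^2\left(\frac{\pi^2}{512}+O(\alpha)\right).
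$$
Let $Y=\log|\hat f|+4\log r$. By (\ref{first}), $Y=O(\alpha\eta)$. Thus
$$
\langle e^{-Y}\rangle\leq1-\langle Y\rangle+O(\alpha^2\eta^2)
=1-\eta^2\left(\frac{\pi^2}{32}+O(\alpha)\right).
$$
Since $\pi^2/512>1/100$, both inequalities in (\ref{gain}) hold if $\alpha$ is
small.
\end{proof}

From now on $h$ and $\eta_0$ are fixed. Decreasing $\eta_0$, we assume also
that
\begin{equation}
\label{room}
\frac{\eta^{5/2}}{100}-C\eta^5\geq2\eta^4\qquad\text{for }0<\eta<\eta_0 .
\end{equation}

\section{Refinement of a configuration}
\label{sec5}

We next insert the periodic model along a given family of segments. Let $B$ be
the open disc of radius $\frac13$ centered at the origin.

A \emph{charge} is a positive measure $\kappa$ on a finite union of segments in
$B$, with bounded density with respect to length. Its potential and its field
are
$$
w(z)=\re z+\int\log|z-\zeta|\,d\kappa(\zeta),\qquad
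f(z)=1+\int\frac{d\kappa(\zeta)}{z-\zeta}.
$$
The function $w$ is subharmonic and $dw=\re(f\,dz)$. The field grows at most
logarithmically near $\supp\kappa$, so $w\in W^{1,3}(B)$.

A \emph{configuration} is a pair $(\kappa,\Gamma)$, where $\Gamma\subset B$ is
a nonempty finite union of disjoint closed oriented segments. We require that,
near each of them, the charge $\kappa$ be carried by the line of that segment
and have a positive Lipschitz density $m$. Let $\xi$ be the unit direction of
the segment. By the Plemelj-Privalov theorem \cite{Mu}, the principal value $f$
is continuous on $\Gamma$, and the field extends continuously to $\Gamma$ from
the left and from the right, with limits
\begin{equation}
\label{plemelj}
f-i\pi m/\xi\qquad\text{and}\qquad f+i\pi m/\xi .
\end{equation}
In particular the derivative $\re(f\xi)$ of $w$ in the direction $\xi$ is
continuous near the segment. On $\Gamma$ define
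$$
d\nu=\re(f\xi)\,|dz|,\qquad\eta=\frac m{\re(f\xi)},\qquad\tau=\arg(f\xi),
$$
and, for a constant $a_0>0$ to be fixed in the next section,
$$
Q=1-\left(\frac\eta{\eta_0}\right)^{1/2}-\frac{a_0}{|f|\,\eta^4}.
$$
We call the configuration \emph{admissible} if $\re(f\xi)>0$,
$|\tau|\leq\sqrt\eta$ and $Q>0$ on $\Gamma$. In that case $\eta<\eta_0$ and
$1/|f|<\eta^4/a_0$, so the length of $\Gamma$ satisfies
\begin{equation}
\label{length}
|\Gamma|=\int_\Gamma\frac{d\nu}{|f|\cos\tau}
\leq\frac2{a_0}\int_\Gamma\eta^4d\nu .
\end{equation}
For a continuous $\phi$, we write $\int_\Gamma d\phi$ for the sum of the
increments of $\phi$ over the segments of $\Gamma$.

We shall need to turn arcs into vector fields. Let $\rho_t$ be a radial
mollifier supported in $|z|\leq t$, and let
$$
V_t(z)=\frac{z}{2\pi|z|^2}\int_{|y|>|z|}\rho_t(y)\,dy,
$$
so that $\dv V_t=\delta_0-\rho_t$ and $\int|V_t|\leq t$. Let $\gamma\subset B$
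be a smooth arc from $z_1$ to $z_2$, and let $T_\gamma$ be its unit tangent
times its length measure. For small $t$, its \emph{thickening} is
$$
J_\gamma=T_\gamma*\rho_t+V_t(\cdot-z_1)-V_t(\cdot-z_2).
$$
This field is in $L^{3/2}$, is smooth except at $z_1$ and $z_2$, and is
supported within distance $t$ of $\gamma$. Moreover
$\int|J_\gamma|\leq|\gamma|+2t$, and by density of smooth functions
\begin{equation}
\label{thick}
\int J_\gamma\cdot D\phi=\phi(z_2)-\phi(z_1)\qquad
\text{for all }\phi\in W^{1,3}(B).
\end{equation}
Suppose that $\phi$ is $C^1$ near $\gamma$, or that $\gamma$ is a segment near
which $\phi$ is Lipschitz and has a continuous derivative in the direction of
$\gamma$. Since $T_\gamma*\rho_t$ is an average of translates of $T_\gamma$, we
then have
\begin{equation}
\label{thick2}
\limsup_{t\to0}\int|J_\gamma\cdot D\phi|\leq\int_\gamma|d\phi| .
\end{equation}

\begin{pro}
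\label{refine}
Let $(\kappa,\Gamma)$ be admissible, let $N\subset B$ be an open neighborhood of
$\Gamma$, and let $\delta>0$. There are an admissible configuration
$(\kappa',\Gamma')$ and a field $J\in L^{3/2}$, smooth outside a finite set, such
that $\Gamma'$, $\supp J$ and $\supp(\kappa'-\kappa)$ lie in $N$, and
\begin{enumerate}
\item $\|w'-w\|_{W^{1,3}(B)}\leq\delta$;
\item $\int_{\Gamma'}Q'd\nu'\geq\int_\Gamma(Q+\eta^4)\,d\nu$;
\item $\int J\cdot D\phi=\int_\Gamma d\phi-\int_{\Gamma'}d\phi$ for all
$\phi\in W^{1,3}(B)$;
\item $\int|J|\leq(4h+4)|\Gamma|$ and
$\int|J\cdot Dw'|\leq\nu(\Gamma)-\nu'(\Gamma')+\delta$.
\end{enumerate}
Here primes denote the objects attached to $(\kappa',\Gamma')$.
\end{pro}

\begin{proof}
We use a small number $\delta_1$ and a large integer $M$. By $o(1)$ we mean a
quantity that is uniformly as small as we wish if $\delta_1$ is small and then
$M$ is large.

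\emph{The new charge.} Choose finitely many disjoint closed segments
$I\subset\Gamma$ of length at most $\delta_1$. In the interior of each choose a
closed segment $I^\circ$, so that $\Gamma\setminus\bigcup I^\circ$ has length at
most $\delta_1$. Take a point of $I$ where $m$ is smallest, and denote the
values at that point by $m_I,f_I,\eta_I,\tau_I,Q_I$. The numbers $\eta_I$ and
$|f_I|$ stay in a compact subset of $(0,\infty)$ that depends only on
$(\kappa,\Gamma)$.

For each $I$ apply proposition \ref{model} with parameters $\eta_I,\tau_I$. Let
$z_0$ be the initial point of $I$, and put
$$
s=\re(f_I\xi)\frac{|I|}M,\qquad\Psi(\zeta)=z_0+\frac{s}{f_I}\,\zeta .
$$
Since $f_I\xi=\re(f_I\xi)\,\omega$, the map $\Psi$ sends $[0,M\omega]$ onto $I$.
For $k\in\Zz$ let $\vartheta_k$ be the restriction of $\hat\kappa$ to
$(S_1\cup S_2)+k\omega$, minus the uniform measure of mass $\eta_I$ on
$[k\omega,(k+1)\omega]$. Define
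$$
\kappa'=\kappa+\sum_I s\,\Psi_*(\vartheta_0+\dots+\vartheta_{M-1}).
$$
Because $s\eta_I=m_I|I|/M$, the measure removed from $I$ has density $m_I$.
Hence $\kappa'$ is a charge for large $M$.

As $M\to\infty$, the difference $\kappa'-\kappa$ tends weakly to zero. Thus
$w'-w$ and $f'-f$ tend to zero locally uniformly outside $\Gamma$. With constants
independent of $M$, the measure $|\kappa'-\kappa|$ gives mass at most $Cr$ to any
disc of radius $r$, and the $r$-neighborhood of its support has area at most
$Cr$ for $r\leq1$. The first fact bounds $|f'-f|$ by $C(1+|\log d|)$, where $d$ is
the distance to that support. The second then bounds $f'-f$ in $L^4(B)$.
Therefore $w'\to w$ in $W^{1,3}(B)$, which gives (1).

\emph{The new field.} Call an index $k$ \emph{central} for $I$ if
$\Psi([k\omega,(k+1)\omega])$ meets $I^\circ$. We claim that, for central $k$ and
$|\zeta-k\omega|\leq10h$ with $\zeta\notin\Rr\omega$,
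\begin{equation}
\label{near}
f'(\Psi(\zeta))=f_I\,\hat f(\zeta)+o(1),
\end{equation}
with principal values on the new segments. The changes made on the other
segments contribute $o(1)$. The change made on $I$ contributes
$$
f_I\sum_{l=0}^{M-1}\int\frac{d\vartheta_l(y)}{\zeta-y}.
$$
Each $\vartheta_l$ has total mass zero, so the distant terms are bounded by
$C|l-k|^{-2}$. As $k$ is central, extending the sum to all $l\in\Zz$ changes it by
$o(1)$. By the partial fraction expansion of the cotangent, the full sum equals
$\hat f(\zeta)-1\pm i\pi\eta_I/\omega$, with the upper sign above $\Rr\omega$. On the
other hand, by (\ref{plemelj}) the old field at $\Psi(\zeta)$ is
$$
f_I\mp i\pi m_I/\xi+o(1)=f_I\left(1\mp i\pi\eta_I/\omega\right)+o(1).
$$
Adding the contributions we get (\ref{near}).

\emph{The new segments.} They have direction $|f_I|/f_I$ and carry the density
$|f_I|\hat m$. For large $M$ they are pairwise disjoint and do not meet
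$\supp\kappa$. By (\ref{near}), on the segments with central index,
$$
d\nu'=s(1+o(1))\,\Psi_*d\hat\nu,\qquad\eta'=\hat\eta+o(1),\qquad
\tau'=\hat\tau+o(1).
$$
Proposition \ref{model}(3) and (\ref{room}) now give, for central $k$,
\begin{align*}
\frac1s\int_{\Psi(S^\circ+k\omega)}Q'd\nu'
&\geq1-C\eta_I^5-\left(\frac{\eta_I}{\eta_0}\right)^{1/2}
\left(1-\frac{\eta_I^2}{100}\right)-\frac{a_0}{|f_I|\eta_I^4}+o(1)\\
&\geq Q_I+2\eta_I^4+o(1).
\end{align*}
Let $F$ be the union of the sets $\Psi(S^\circ+k\omega)$ over all $I$ and all
central $k$. Multiplying by $s$ and adding, we obtain a Riemann sum, and so
$$
\int_FQ'd\nu'\geq\int_\Gamma(Q+2\eta^4)\,d\nu+o(1).
$$
The function $Q'$ is continuous on $F$. Take for $\Gamma'$ a finite union of
disjoint closed segments that fills almost all of $F\cap\{Q'>0\}$. Then (2)
holds. The pointwise bounds in proposition \ref{model}(3) show that
$(\kappa',\Gamma')$ is admissible.

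\emph{The field $J$.} For each $I$, the images under $\Psi$ of the central
translates of $S_1,\gamma_1,S_2,\gamma_2$ form a curve $C_I$ of length at most
$(4h+2)|I|$. Two straight connectors of length at most $C/M$ complete $C_I$ to a
path with the same initial and final points as $I^\circ$. Let $J$ be the sum of
thickenings of the following oriented arcs:
\begin{itemize}
\item[(a)] the pieces of $\Gamma\setminus\bigcup I^\circ$;
\item[(b)] the connectors;
\item[(c)] the smooth pieces of the sets $C_I\setminus\Gamma'$.
\end{itemize}
By (\ref{thick}), this field satisfies (3). The bound on $\int|J|$ holds if the
thickening radii are small.

For the arcs (a) we fix the radius after $\delta_1$ and before $M$. By
(\ref{thick2}) their contribution to $\int|J\cdot Dw|$ is $o(1)$. Since
$Dw'\to Dw$ in $L^3$, the same is true for $\int|J\cdot Dw'|$. For (b) and (c) we
fix the radius after $M$. By (\ref{near}), $Dw'$ is bounded near the connectors
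independently of $M$, so they contribute $o(1)$. To the arcs (c) we apply
(\ref{thick2}) with $\phi=w'$. On the images of the level arcs we have
$\re(f_I\hat f\,dz)=s\,d\hat w=0$, so by (\ref{near}) they contribute $o(1)$ in
total. On the segments of the curves $C_I$ the function $w'$ is increasing, with
total increment $\nu(\Gamma)+o(1)$. Their part outside $\Gamma'$ thus contributes at
most $\nu(\Gamma)-\nu'(\Gamma')+o(1)$. This proves (4).
\end{proof}

\section{A subharmonic function with a separating field}
\label{sec6}

Iterating the last proposition yields the following result, which involves no
Hamiltonian.

\begin{teo}
\label{pair}
There are a subharmonic function $w\in W^{1,3}(B)\subset C(\overline B)$, a
vector field $J\in L^1(B)$, and a compact set $\Sigma$ of area zero, such that
$\Sigma$ and $\supp J$ lie in $\{|z|\leq\frac18\}$, both $w$ and $J$ are smooth
outside $\Sigma$, and
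$$
\dv J=0\ \text{ in distributions},\qquad J\cdot Dw\in L^1,\qquad
\int J\cdot D(e^w)>0 .
$$
\end{teo}

\begin{proof}
Let $\kappa_0$ be carried by $[-\frac1{10},\frac1{10}]$, with density a small
multiple of a smooth bump function which is positive in the interior. Let
$\Gamma_0=[-\frac1{20},\frac1{20}]$, oriented to the right. On $\Gamma_0$ the field
is real and close to $1$. So $\tau=0$, and we may assume $0<\eta<\eta_0/16$. Fix
$a_0>0$ so small that $Q\geq\frac12$ on $\Gamma_0$. Let $N_0=\{|z|<\frac18\}$, and let
$J_*$ be a thickening of $\Gamma_0$ supported in $N_0$.

Given $(\kappa_k,\Gamma_k)$ and $N_k$, apply proposition \ref{refine} to obtain
$(\kappa_{k+1},\Gamma_{k+1})$ and $J_k$. We take $\delta\leq2^{-k}$ so small that
\begin{equation}
\label{fast}
\|w_{k+1}-w_k\|_{W^{1,3}}+\|e^{w_{k+1}}-e^{w_k}\|_{W^{1,3}}
\leq\frac{2^{-k}}{1+\sum_{l<k}\|J_l\|_{L^{3/2}}}.
\end{equation}
Then choose an open neighborhood $N_{k+1}$ of $\Gamma_{k+1}$, of area at most
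$2^{-k}$, whose closure lies in $N_k$.

By (\ref{fast}), $w_k$ converges in $W^{1,3}(B)$, and hence uniformly, to a
subharmonic function $w$. Part (4) of the proposition gives
$\nu_k(\Gamma_k)\leq\nu_0(\Gamma_0)+2$. Since $Q\leq1$, part (2) gives
$$
\nu_k(\Gamma_k)\geq\tfrac12\nu_0(\Gamma_0)+\sum_{l<k}\int_{\Gamma_l}\eta^4d\nu_l .
$$
With (\ref{length}) we conclude that
\begin{equation}
\label{key}
\sum_k|\Gamma_k|<\infty,\qquad\inf_k\nu_k(\Gamma_k)>0 .
\end{equation}
Thus the series $J=J_*-\sum_kJ_k$ converges in $L^1$. By part (4) and
(\ref{fast}),
$$
\int|J_k\cdot Dw|\leq\nu_k(\Gamma_k)-\nu_{k+1}(\Gamma_{k+1})+2^{1-k}.
$$
Hence $\sum_k\int|J_k\cdot Dw|<\infty$, and $J\cdot Dw\in L^1$.

By part (3), the partial sums $\tilde J_k=J_*-\sum_{l<k}J_l$ satisfy
$$
\int\tilde J_k\cdot D\phi=\int_{\Gamma_k}d\phi\qquad
\text{for all }\phi\in W^{1,3}(B).
$$
For a test function $\phi$ the right side tends to zero, by (\ref{key}). So
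$\dv J=0$. For $\phi=e^{w_k}$ it equals $\int_{\Gamma_k}e^{w_k}d\nu_k$, which is
bounded below by a positive constant. By (\ref{fast}),
$\int\tilde J_k\cdot D(e^w-e^{w_k})\to0$. Therefore
$$
\int J\cdot D(e^w)=\lim_{k\to\infty}\int\tilde J_k\cdot D(e^w)>0 .
$$

Let $\Sigma$ be the union of $\bigcap_k\overline{N_k}$, of the supports of all the
$\kappa_k$, and of the singular points of $J_*$ and of all the $J_k$. It has area
zero. Outside $\overline{N_k}$ we have $\kappa_l=\kappa_k$ and $J_l=0$ for all
$l\geq k$. It follows that $\Sigma$ is closed, and that outside $\Sigma$ the function
$w$ is harmonic and the field $J$ is smooth.
\end{proof}

\section{The gap between the weak and strong problems}
\label{sec7}

It remains to build a Hamiltonian for which $e^w$ gives a subsolution in the
sense of distributions, while motion along $J$ has very negative action.

\begin{teo}
\label{main}
Let $0<\sigma_1\leq\sigma_2<\infty$. There is a real analytic Hamiltonian $H$ on
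$\Rr^2\times\Tt^2$, with $D^2_{pp}H$ bounded below by a positive multiple of the
identity, such that
$$
H^\star-H_\star\geq1\qquad\text{for every }\sigma\in[\sigma_1,\sigma_2].
$$
\end{teo}

\begin{proof}
Write $\ep_j=\sigma_j^2/2$. Take $w,J,\Sigma$ from theorem \ref{pair}, and regard $B$
as a subset of $\Tt^2$. Let $u$ be the product of $e^w$ with a smooth cutoff that
is supported in $B$ and equals $1$ for $|z|\leq\frac14$. Mollifying $w$ shows that
$\Delta e^w\geq e^w|Dw|^2$ in distributions. Since $w$ is bounded, and smooth for
$|z|>\frac18$, there are $a,C_2>0$ such that
\begin{equation}
\label{sub}
\Delta u\geq a|Du|^2-C_2\qquad\text{in distributions on }\Tt^2 .
\end{equation}
Furthermore $\int J\cdot Du>0$.

The function $P=(1+|J|^2)^{1/2}+(1+(J\cdot Du)^2)^{1/2}$ is integrable, and smooth
outside $\Sigma$. Choose smooth cutoffs $0\leq\varphi_j\leq1$, each equal to $1$ near
$\Sigma$, whose supports shrink to $\Sigma$ so fast that
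$\sum_j\int P\varphi_j<\int J\cdot Du$. This is possible because $\Sigma$ is compact and
has area zero. Outside $\Sigma$ define the smooth function
$$
g=-J\cdot Du+P\sum_j\varphi_j .
$$
Then $g\in L^1$, $\int g<0$ and $J\cdot Du+g\geq0$. Moreover, for each integer
$R\geq1$ we have $g\geq R|J|$ near $\Sigma$, namely wherever
$\varphi_1=\dots=\varphi_R=1$.

Let $\beta$ be a smooth convex function with $\beta(t)=0$ for $t\leq0$ and
$\beta(t)\geq t-1$ for all $t$. For $\Lambda>0$ put
$$
H(p,x)=a\ep_1|p|^2+\beta\big(-\Lambda\,(J(x)\cdot p+g(x))\big),
$$
where the second term is taken to be zero for $x\in\Sigma$. That term vanishes when
$|p|\leq R$ and $x$ is close to $\Sigma$. Hence $H$ is smooth on
$\Rr^2\times\Tt^2$, and $D^2_{pp}H\geq2a\ep_1I$. So $H$ is a Tonelli Hamiltonian.

Let $\ep\in[\ep_1,\ep_2]$. Almost everywhere $H(Du,x)=a\ep_1|Du|^2$. By (\ref{sub}),
for each fixed $v$,
$$
-\ep\Delta u-v\cdot Du-L(x,v)\leq-\ep\Delta u+H(Du,x)\leq\ep_2C_2
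$$
in distributions. Proposition \ref{compare}(1) gives
$$
H_\star\leq\ep_2C_2,
$$
a bound that does not depend on $\Lambda$.

On the other hand, let $\mu$ be the image of Lebesgue measure under
$x\mapsto(x,\Lambda J(x))$. Since $J$ is integrable and divergence free,
$\mu\in\Mn$. From $\beta(t)\geq t-1$ we get $L(x,\Lambda J(x))\leq\Lambda g(x)+1$
outside $\Sigma$. Thus
$$
H^\star\geq-1-\Lambda\int g .
$$
Fix $\Lambda$ so large that $H^\star-H_\star\geq3$ for all $\ep\in[\ep_1,\ep_2]$.

Finally we make $H$ analytic. By Whitney's theorem \cite{W}, a smooth function on
an open subset of a Euclidean space can be approximated, uniformly together with
its derivatives up to order two, by real analytic functions. View $\Tt^2$ as a
product of two unit circles, extend $H$ to $\Rr^2\times(\Rr^2\setminus\{0\})^2$ by
radial projection, approximate, and restrict. We obtain a real analytic
$\tilde H$ with $|\tilde H-H|\leq1$ and $D^2_{pp}\tilde H\geq a\ep_1I$. The
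Lagrangians differ by at most $1$, so each of the two values changes by at most
$1$. Hence $\tilde H$ has the required properties.
\end{proof}

\begin{cor}
Let $H$ be as in theorem \ref{main}, and let $\sigma\in[\sigma_1,\sigma_2]$.
\begin{enumerate}
\item The constants for which (\ref{cell}) has a viscosity solution form an
interval of length at least $1$. Each of them has a solution with
$\Delta u\in L^1$ that also satisfies the equation almost everywhere.
\item No viscosity solution of (\ref{cell}) is Lipschitz.
\item Every stochastic Mather measure has unbounded support, and the long time
cost of every bounded control exceeds the minimal action by at least $1$.
\item For all small $\lambda>0$, the comparison principle fails for
$$
\lambda u-\ep\Delta u+H(Du,x)=0\qquad\text{on }\Tt^2 .
$$
\end{enumerate}
\end{cor}

\begin{proof}
Part (1) follows from theorem \ref{interval}. A Lipschitz viscosity solution has
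bounded Laplacian, and is then smooth by elliptic regularity. Proposition
\ref{compare}(3) would give $H^\star\leq H_\star$, which proves (2). Part (3)
follows from the definition of $H_\star$ and from (\ref{bdd}).

For (4), take solutions $u_1,u_2$ of (\ref{cell}) with constants $c_1<c_2$, and add
a constant to $u_1$ so that $u_1>u_2$. Let $c=(c_1+c_2)/2$. For small $\lambda$, the
function $u_1-c/\lambda$ is a viscosity subsolution and $u_2-c/\lambda$ is a viscosity
supersolution, although the first is everywhere larger than the second.
\end{proof}

By theorem \ref{nogap}, the torus $\Tt^2$ in theorem \ref{main} cannot be replaced
by the circle, and $[\sigma_1,\sigma_2]$ cannot be replaced by any set of rates that
accumulates at $0$ or at infinity.

\end{document}
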